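# Sharp Growth of the Scalar Gain of Luenberger-style Observers for Revolute Arms with Many Comparable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celani's velocity observer copies the manipulator dynamics, saturates the estimate joint by joint in the Coriolis term, and adds innovation terms with one constant scalar gain. This paper determines how that gain must grow with the number $n$ of joints, for frictionless, fully actuated revolute arms with links of comparable size and joint speeds at most $V$.

For large $n$, the least gain that gives global convergence has worst-case order $n^3V$. On planar chains this order cannot be lowered by any continuous, configuration-independent limiter that couples a bounded number of neighbouring joints. Below this order, the saturated observer is not even locally convergent on such chains if torques are unrestricted.

Replacing the saturation by a projection in the kinetic energy norm lowers the order to $nV$ for planar arms and to $n^2V$ for spatial arms. Both orders are optimal, in the worst case, among all modifications of the Coriolis term outside the velocity bounds.

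## I. INTRODUCTION

Constant-gain observers that recover the joint velocities of a manipulator from its joint positions converge when the gain dominates the Coriolis term. Semiglobal results of this type are given in [2], [3], and, for a reduced-order observer, in [4]. Celani [1], following the Lipschitz extension technique of [6], obtained global exponential convergence under known velocity bounds by saturating each component of the estimate inside the Coriolis term. Velocity bounds can be dispensed with if additional states and dynamic gains are accepted [5].

The gain conditions in [1]–[4] are only sufficient. They leave open how much gain is needed, and whether the saturation has a price. Both questions are answered here, up to constant factors, for arms with a large number $n$ of comparable links. With joint speeds at most $V$ and the innovation terms of [1], the worst-case orders are as follows.

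| Gain | Planar arms | Spatial arms |
|---|---|---|
| Prescribed in [1] and [4] | at least $n^5V$ | at least $n^5V$ |
| Necessary and sufficient with saturation | $n^3V$ | $n^3V$ |
| Necessary and sufficient with the best extension of the Coriolis term | $nV$ | $n^2V$ |

Saturation thus costs a factor $n^2$ in the plane and a factor $n$ in space. The cost cannot be avoided by smoothing the saturation, raising its level, or removing it. The lower bounds come from false equilibria of the observation error, so they do not depend on a choice of Lyapunov function.

Section II states and proves the result. Section III relates it to earlier work, and Section IV computes explicit gains for two manipulators.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the sum norm, $e_j$ is the $j$-th unit vector, and $\mathbf 1=(1,\dots,1)$. For $x\in\mathbb R^n$, set $\bar x_j=x_1+\dots+x_j$ and $\operatorname{osc}x=\max_jx_j-\min_jx_j$. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ hide positive constants that depend only on the parameters $\alpha,\beta,\rho,r$ introduced below.

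## II. MAIN RESULT

Consider the rigid manipulator

$$M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=Hu,\qquad q\in\mathbb R^n, \tag{1}$$

where $M$ is smooth, positive definite and bounded, and $\|M^{-1}(q)\|\le M_0$. Let $\|w\|_q^2=w^{\rm T}M(q)w$. Let $\Gamma_q$ be the symmetric bilinear map such that

$$\Gamma_q[v]:=\Gamma_q(v,v)=M^{-1}(q)C(q,v)v .$$

A motion is *admissible* if it is defined for all $t\ge0$ and $v=\dot q$ stays in the box $\mathcal B=[-V,V]^n$. As in [1], no bound is placed on $u$.

An *extension* is a continuous map $E(q,w)$ that equals $\Gamma_q[w]$ for $w\in\mathcal B$. Each extension defines an observer

$$\begin{aligned}\dot{\hat q}&=\hat v-\theta\alpha(\hat q-q),\\ \dot{\hat v}&=-E(q,\hat v)-M^{-1}(q)\big(F\hat v+g(q)-Hu\big)-\theta^2\beta(\hat q-q),\end{aligned}\tag{2}$$

where $\alpha,\beta>0$ are fixed and $\theta>0$ is the gain. Three kinds of extension are singled out.

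- *Saturation.* $E=\Gamma_q[\sigma_V(\hat v)]$, where $\sigma_V$ clips each component to $[-V,V]$. This is the observer of [1].
- *Limiter of range $r$.* $E=\Gamma_q[\sigma(\hat v)]$, where $\sigma:\mathbb R^n\to\mathbb R^n$ is continuous, equals the identity on $\mathcal B$, and $\sigma_i(x)$ depends only on the $x_j$ with $|j-i|\le r$. Neither boundedness nor monotonicity is required. Both $\sigma_V$ and the identity have range $0$.
- *Projection.* $E=\Gamma_q[\pi_q(\hat v)]$, where $\pi_q(\hat v)$ is the point of $\mathcal B$ nearest to $\hat v$ in the norm $\|\cdot\|_q$.

Observer (2) is *convergent* if the error $(\hat q-q,\hat v-v)$ tends to zero for every admissible motion and every initial estimate. It *has rate $\gamma$* if the norm of the error is at most $ke^{-\gamma t}$ times its initial value, with $k$ independent of the motion and of the initial estimate.

Fix $\rho\ge1$. An *arm* is a serial manipulator with $n$ revolute joints, $F=0$, $H=I$, and the following properties.

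**P1.** The link masses $m_i$ and the eigenvalues of the central inertia tensors lie in $[1/\rho,\rho]$.

**P2.** There are points $o_i$ on the joint axes such that $\|o_{i+1}-o_i\|\le\rho$ and $\|p_i-o_i\|\le\rho$, where $p_i$ is the centre of mass of link $i$.

An arm is *planar* if its axes are parallel. A planar arm is a *planar chain* if, with $o_{n+1}$ a point of the last link, each segment $o_io_{i+1}$ is normal to the axes, has length $l_i\in[1/\rho,\rho]$, and $p_i=o_i+\tau_i(o_{i+1}-o_i)$ with $\tau_i\in[1/\rho,1]$.

**Theorem 1.** *Given $\alpha,\beta>0$, $\rho\ge1$ and an integer $r\ge0$, there exist $c_1,c_2,n_0>0$ such that the following hold for all $n\ge n_0$, $V>0$ and $\gamma>0$.*

*(a) For every arm, the saturated observer has rate $\gamma$ if $\theta\ge c_2(\gamma+n^3V)$. The projected observer has rate $\gamma$ if $\theta\ge c_2(\gamma+n^2V)$, and, when the arm is planar, if $\theta\ge c_2(\gamma+nV)$.*

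*(b) For every planar chain and every extension, (2) is not convergent if $\theta\le c_1nV$.*

*(c) For every planar chain and every limiter of range $r$, (2) is not convergent if $\theta\le c_1n^3V$.*

*(d) For every planar chain, every $\theta\le c_1n^3V$ and every $\epsilon>0$, there are a smooth admissible motion starting at rest and an initial error of norm less than $\epsilon$ for which the error of the saturated observer does not tend to zero.*

*(e) There is an arm with $n$ joints such that, for every extension, (2) is not convergent if $\theta\le c_1n^2V$.*

The proof occupies the rest of the section, where $n$ is taken large whenever needed. With $\xi=\theta(\hat q-q)$, $\zeta=\hat v-v$ and $z=(\xi,\zeta)$, the error obeys

$$\dot\xi=\theta(\zeta-\alpha\xi),\qquad \dot\zeta=-\theta\beta\xi-\big(E(q,v+\zeta)-\Gamma_q[v]\big)-M^{-1}F\zeta . \tag{3}$$

Set $\lambda=\theta\beta/\alpha$. Suppose that, for an arm,

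$$E(q,y)+\lambda y=0\quad\text{for some } q \text{ and some } y\neq0. \tag{4}$$

If the arm is held at rest at $q$, then $z=(y/\alpha,y)$ is a nonzero equilibrium of (3), and (2) is not convergent. Parts (b), (c) and (e) are proved by solving (4).

### A. Sufficient gains

Let $S$ be the positive definite solution of $G^{\rm T}S+SG=-I$, where $G=\begin{pmatrix}-\alpha&1\\-\beta&0\end{pmatrix}$. Define

$$\Lambda=\sup\frac{\|\Gamma_q(v,w)\|_q}{\|w\|_q},\qquad \Lambda_e=\sup\frac{\|\Gamma_q(v,w)\|}{\|w\|},$$

the suprema being over all $q$, $v\in\mathcal B$ and $w\ne0$.

**Lemma 1.** *For any manipulator (1), the projected observer has rate $\gamma$ if*

$$\theta\ge2\|S\|\big(\gamma+3\Lambda+M_0\|F\|\big). \tag{5}$$

*The saturated observer has rate $\gamma$ if (5) holds with $2\Lambda_e$ in place of $3\Lambda$.*

*Proof.* Let $w=\pi_q(\hat v)$. Projection onto a convex set is nonexpansive, so $\|w-v\|_q\le\|\zeta\|_q$. Since $(w+v)/2\in\mathcal B$,

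$$\|\Gamma_q[w]-\Gamma_q[v]\|_q=\|\Gamma_q(w+v,w-v)\|_q\le2\Lambda\|\zeta\|_q .$$

The formula for the Christoffel symbols gives $x^{\rm T}\dot Mx=2x^{\rm T}M\Gamma_q(v,x)$, hence $\dot M\le2\Lambda M$.

Let $U=z^{\rm T}(S\otimes M(q))z$ and $\|z\|_q^2=\|\xi\|_q^2+\|\zeta\|_q^2$. Along (3),

$$\dot U\le-\theta\|z\|_q^2+2\Lambda U+2\|S\|(2\Lambda+M_0\|F\|)\|z\|_q^2 .$$

Since $U\le\|S\|\|z\|_q^2$, condition (5) gives $\dot U\le-2\gamma U$. The bounds on $M$ then yield the claim.

The saturation $\sigma_V$ is the Euclidean projection onto $\mathcal B$. The same computation therefore applies to it with $U=z^{\rm T}(S\otimes I)z$ and no term in $\dot M$; this is the argument of [1]. ∎

Part (a) follows from Lemma 1 and the next estimate.

**Lemma 2.** *For every arm, $\Lambda_e\lesssim n^3V$ and $\Lambda\lesssim n^2V$. For every planar arm, $\Lambda\lesssim nV$.*

*Proof.* Let $\Phi(q)$ assign to each material point its position, and regard $\Phi(q)$ as an element of $L^2$ of the mass distribution. Then $M=D\Phi^*D\Phi$, and d'Alembert's principle gives $M\Gamma_q(v,w)=D\Phi^*D^2\Phi(v,w)$. Thus $D\Phi\,\Gamma_q(v,w)$ is an orthogonal projection of $D^2\Phi(v,w)$, and

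$$\|\Gamma_q(v,w)\|_q\le\|D^2\Phi(v,w)\|_{L^2}. \tag{6}$$

Let $a_k$ be the unit vector of axis $k$. For joint velocities $w$, let $X=D\Phi\,w$ be the velocity field, $X_k$ the velocity of $o_k$, and $\Omega_k=\sum_{j\le k}w_ja_j$ the angular velocity of link $k$. By P1, P2 and $|w_k|=\|\Omega_k-\Omega_{k-1}\|$,

$$\|w\|^2\lesssim\sum_k\big(\|X_k\|^2+\|\Omega_k\|^2\big)\lesssim\|w\|_q^2=\|X\|^2_{L^2}. \tag{7}$$

For a point $p$ of link $i$ and $j\le k\le i$, one has $\partial_j\partial_kp=a_j\times(a_k\times(p-o_k))$. By P1 and P2, the total mass is $O(n)$ and $\|p-o_k\|_{L^2}\lesssim n^{3/2}$. Hence

$$\|D^2\Phi(v,w)\|_{L^2}\lesssim n^{3/2}\|v\|_1\|w\|_1\le n^3V\|w\|.$$

With (6) and (7), this bounds $\Lambda_e$.

To bound $\Lambda$, fix $k$, put $d=p-o_k$, and sum $w_j\partial_j\partial_kp$ over $j$. The indices $j\le k$ give $\Omega_k\times(a_k\times d)$. The indices $j>k$ give $a_k\times(X(p)-X_k-\Omega_k\times d)$. By the Jacobi identity,

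$$D^2\Phi(v,w)(p)=\sum_{k\le i}v_k\Big[a_k\times(X(p)-X_k)+(\Omega_k\times a_k)\times(p-o_k)\Big].$$

Consequently,

$$\|D^2\Phi(v,w)\|_{L^2}\le V\sum_k\Big(\|w\|_q+\big(\textstyle\sum_im_i\big)^{1/2}\|X_k\|+O(n^{3/2})\|\Omega_k\times a_k\|\Big). \tag{8}$$

By (7) and the Cauchy–Schwarz inequality, the first two terms contribute $O(nV)\|w\|_q$. The third contributes $O(n^2V)\|w\|_q$, and it vanishes when the axes are parallel. ∎

### B. False equilibria of planar chains

Orient all axes alike; this changes neither $\mathcal B$ nor the classes of extensions. Let $\varphi_i$ be the absolute angle of link $i$, so that $\dot\varphi=\bar v$. The kinetic energy is $\frac12\sum_{i,j}K_{ij}\cos(\varphi_i-\varphi_j)\dot\varphi_i\dot\varphi_j$, where

$$K_{ij}=l_il_j\mu_{\max(i,j)}\ \ (i\ne j),\qquad \mu_j=\tau_jm_j+\sum_{k>j}m_k .$$

The diagonal entry $K_{ii}$ is $l_i^2(\tau_i^2m_i+\sum_{k>i}m_k)$ plus the central moment of inertia of link $i$. With $n_i=n+1-i$, it follows that

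$$K_{ij}\asymp\min(n_i,n_j),\qquad K_{ii}=l_i^2\mu_i+O(1),\qquad \mu_j-\mu_{j+1}\asymp1 .$$

By Lagrange's equations in the coordinates $\varphi$, an invertible linear map depending only on $q$ sends $\Gamma_q[w]+y$ to the vector with components

$$\sum_jK_{ij}\big[\bar w_j^2\sin(\varphi_i-\varphi_j)+\bar y_j\cos(\varphi_i-\varphi_j)\big]. \tag{9}$$

The false velocities will be built from local motions of the straight chain that leave the other links still and carry no linear momentum.

Let $h=2r+1$, and let $k$ be a multiple of $h$ with $n/3\le k\le 2n/3-3h$. Split $\{k,\dots,k+3h-1\}$ into consecutive intervals $J_1,J_2,J_3$ of length $h$, and set

$$L_p=\sum_{j\in J_p}l_j,\qquad \nu_p=L_p^{-1}\sum_{j\in J_p}l_j\mu_j .$$

Define $b^k\in\mathbb R^n$ by requiring that $\bar b^k$ take the values

$$\frac{\nu_2-\nu_3}{L_1},\qquad\frac{\nu_3-\nu_1}{L_2},\qquad\frac{\nu_1-\nu_2}{L_3}$$

on $J_1,J_2,J_3$ respectively, and vanish elsewhere. Then $b^k$ has bounded entries, is supported in $\{k,k+h,k+2h,k+3h\}$, and satisfies $|b^k_k|\asymp|b^k_{k+3h}|\asymp1$. Moreover,

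$$\sum_jl_j\bar b^k_j=\sum_jl_j\mu_j\bar b^k_j=0 .$$

Therefore $(K\bar b^k)_i=0$ for $i\notin J_1\cup J_2\cup J_3$. For the remaining $i$, subtracting $\mu_k$ from $\mu_{\max(i,j)}$ shows that $(K\bar b^k)_i=O(1)$.

A *pattern of size $A>0$* is a vector $x=\sum_kt_kb^k$ with all $|t_k|\le A$. It is supported on multiples of $h$ in $[n/3,2n/3]$, and

$$|x_i|+|\bar x_i|\lesssim A,\qquad |(K\bar x)_i|\lesssim An_i/n . \tag{10}$$

**Lemma 3.** *There is $c_3=c_3(\rho,r)$ with the following property. Let $x$ be a pattern of size $A$, let $\lambda'\in\mathbb R$, and let $\eta:[-A,A]\to[0,\infty)^n$ be continuous. Assume that, for all $s$,*

$$\|\eta(s)\|_1>c_3|\lambda'|A, \tag{11}$$

$$\sum_{j\le7n/8}\eta_j(s)\ge\|\eta(s)\|_1/20 . \tag{12}$$

*Then there are $s\in[-A,A]$ and $\varphi$ with $\operatorname{osc}\varphi\le1/n$ such that, for all $i$,*

$$\sum_jK_{ij}\big[\eta_j(s)\sin(\varphi_i-\varphi_j)+\lambda'(\bar x_j+s)\cos(\varphi_i-\varphi_j)\big]=0 . \tag{13}$$

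*Proof.* On the compact convex set $\mathcal D=\{\varphi:\varphi_1=0,\ \operatorname{osc}\varphi\le1/n\}$, define

$$Y_i=\sum_jK_{ij}\bar x_j\cos(\varphi_i-\varphi_j),\qquad D_i=\sum_jK_{ij}\cos(\varphi_i-\varphi_j).$$

The cosines are within $n^{-2}$ of $1$. Hence $D_i\asymp nn_i$ and, by (10), $|Y_i|\lesssim An_i/n$. So there is $s_0\asymp A/n^2$ such that $|Y_i|\le s_0D_i$ on $\mathcal D$ for all $i$. For large $n$, $s_0\le A$.

Let $T_i=\sum_jK_{ij}\eta_j$ and $P_{ij}=K_{ij}\eta_j/T_i$. Note that $K_{ij}\lesssim n_i$ for all $j$, and $K_{ij}\asymp n_i$ for $j\le7n/8$. By (12), $T_i\asymp n_i\|\eta\|_1$, and $P_{ij}\gtrsim\eta_j/\|\eta\|_1$ for $j\le7n/8$. Thus all rows of the stochastic matrix $P$ dominate one nonnegative vector of total mass $\kappa=\kappa(\rho)>0$. It follows that

$$\operatorname{osc}(P\varphi)\le(1-\kappa)\operatorname{osc}\varphi .$$

Let $R_i$ be the left side of (13) divided by $T_i$, that is,

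$$R_i=\sum_jP_{ij}\sin(\varphi_i-\varphi_j)+\lambda'(Y_i+sD_i)/T_i .$$

For $\varphi\in\mathcal D$ and $|s|\le s_0$,

$$|\varphi_i-R_i-(P\varphi)_i|\le\frac1{6n^3}+O\Big(\frac{|\lambda'|A}{n\|\eta\|_1}\Big)\le\frac{\kappa}{2n},$$

provided $c_3$ and $n$ are large. Hence $\operatorname{osc}(\varphi-R)\le1/n$, and the continuous map

$$(\varphi,s)\mapsto\Big(\varphi-R+R_1\mathbf 1,\ -\frac{\sum_i\eta_iY_i}{\sum_i\eta_iD_i}\Big)$$

sends $\mathcal D\times[-s_0,s_0]$ into itself. By Brouwer's theorem it has a fixed point, at which all $R_i$ are equal.

Since $K$ is symmetric and the sine is odd, at that point

$$\sum_i\eta_iT_iR_i=\lambda'\sum_i\eta_i(Y_i+sD_i)=0 .$$

The weights $\eta_iT_i$ are nonnegative and not all zero, so $R=0$. ∎

Two elementary facts are used below. First, $\|w\|\le2\|\bar w\|$ for every $w$. Second, if $w_j=0$ for $j>3n/4$, then $\bar w_j$ is constant on that range, so $\eta_j=\bar w_j^2$ satisfies (12).

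*Proof of (b).* Let $x^0$ be the sum of those $b^k$ for which $k$ is a multiple of $4h$. Their supports are disjoint, so $\|x^0\|^2\asymp\|x^0\|_1\asymp n$. Choose $A_0\asymp V$ such that $A_0\le V$ and $A_0x^0\in\mathcal B$.

For $|s|\le A_0$, the vector $y=A_0x^0+se_1$ is nonzero and lies in $\mathcal B$. Take $\eta_j=\bar y_j^2$. Then $\|\eta\|_1\ge\|y\|^2/4\gtrsim nV^2$, so (11) holds with $\lambda'=\lambda$ whenever $\theta\le c_1nV$ and $c_1$ is small.

Lemma 3 and (9) give $q$ and $s$ with $\Gamma_q[y]+\lambda y=0$. Since $y\in\mathcal B$, this is (4) for every extension. ∎

### C. Limiters of bounded range

*Proof of (c).* Assume that (4) has no solution. It will be shown that $\lambda\gtrsim n^3V$.

Put $Z(x)=\sum_i\sigma_i(x)$. Each $\sigma_i$ depends on at most one coordinate whose index is a multiple of $h$, and $\sigma(0)=0$. Hence, for every pattern $x$,

$$\sigma(x)=\sum_j\sigma(x_je_j),\qquad Z(x)=\sum_jZ(x_je_j), \tag{14}$$

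and the vectors $\sigma(x_je_j)$ have disjoint supports.

Let $x\neq0$ be a pattern of size $A$, and set

$$w(s)=\sigma(x+se_1)=\sigma(x)+\sigma(se_1).$$

The two summands are supported in $(n/4,3n/4)$ and in $[1,r+1]$ respectively. If $\eta_j=\bar w_j(s)^2$ satisfied (11) with $\lambda'=\lambda$ for all $s$, Lemma 3 would solve (4) with $y=x+se_1$. Hence $\|\bar w(s)\|^2\le c_3\lambda A$ for some $s$.

Now $\bar w_j(s)$ is constant for $r+1\le j\le n/4$ and constant for $j\ge3n/4$, and the two constants differ by $Z(x)$. Therefore

$$nZ(x)^2\lesssim\lambda A,\qquad \|\sigma(x)\|^2\lesssim\lambda A . \tag{15}$$

Let $\mathcal I$ be the set of multiples of $7h$ in $[n/3+3h,\,2n/3-3h]$, so that $|\mathcal I|\asymp n$. Define

$$x^L=\sum_{i\in\mathcal I}\frac{b^{i-3h}}{b^{i-3h}_i},\qquad x^R=\sum_{i\in\mathcal I}\frac{b^{i}}{b^{i}_i},\qquad f(t)=\sum_{i\in\mathcal I}Z(te_i).$$

The vectors $x^L$ and $x^R$ are patterns of size $O(1)$. Their supports meet exactly in $\mathcal I$, where both equal $1$. By (14),

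$$f(2t)-2f(t)=Z(tx^L+tx^R)-Z(tx^L)-Z(tx^R).$$

The two bounds in (15) now give, for all $t>0$,

$$|f(2t)-2f(t)|\lesssim\sqrt{\lambda t/n},\qquad |f(t)|\le\|\sigma(tx^R)\|_1\lesssim\sqrt{n\lambda t}.$$

In particular, $f(t)/t\to0$ as $t\to\infty$. On the other hand, $f(V)=|\mathcal I|V$, because $\sigma$ is the identity on $\mathcal B$. Telescoping gives

$$|\mathcal I|=\sum_{k\ge0}\frac{2f(2^kV)-f(2^{k+1}V)}{2^{k+1}V}\lesssim\sqrt{\frac{\lambda}{nV}} .$$

Hence $\lambda\gtrsim n^3V$. ∎

### D. Loss of local convergence

*Proof of (d).* Let $0<A\le A_0$ and $\zeta=Ax^0+se_1$ with $|s|\le A$. Write $\zeta^+,\zeta^-\ge0$ for the positive and negative parts of $\zeta$, and set $w^\pm=V\mathbf 1-\zeta^\mp$. Then

$$\sigma_V(\pm V\mathbf 1+\zeta)=\pm w^\pm .$$

Define

$$\eta_j=j^2V^2-\tfrac12\big[(\bar w^+_j)^2+(\bar w_j^-)^2\big].$$

Since $0\le\bar w_j^\pm\le jV$,

$$\tfrac12jV\sum_{l\le j}|\zeta_l|\le\eta_j\le jV\sum_{l\le j}|\zeta_l| .$$

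The sum equals $\|\zeta\|_1\gtrsim nA$ for $j\ge2n/3$. Hence (12) holds and $\|\eta\|_1\gtrsim n^3VA$. If $\theta\le c_1n^3V$ with $c_1$ small, then (11) holds with $\lambda'=-\lambda$, *however small $A$ is*.

Lemma 3 and (9) give $q^*$ and $\zeta^*\ne0$ such that

$$\tfrac12\Gamma_{q^*}[w^+]+\tfrac12\Gamma_{q^*}[w^-]-\Gamma_{q^*}[V\mathbf 1]+\lambda\zeta^*=0 .$$

Let $z^*=(\zeta^*/\alpha,\zeta^*)$. The last identity says that, at $q=q^*$ and $z=z^*$, the right side of (3) takes opposite values $\pm d$ for $v=\pm V\mathbf 1$.

Consider motions $q(t)=q^*+\psi(t)V\mathbf 1$ with $\psi$ smooth and $|\dot\psi|\le1$. They are admissible because the arm is fully actuated. Write (3) along such a motion as $\dot z=\mathcal F(t,z)$. The map $\mathcal F$ is globally Lipschitz in $z$, with a constant $\ell$ independent of $\psi$. Given $\delta>0$, put $\delta_k=\delta(2e^\ell)^{-k}$.

On $[k,k+1]$, let $\psi$ be a smoothed triangular wave that vanishes near the endpoints, with $|\psi|\le\epsilon_k$, and with $|\dot\psi|=1$ outside a set of measure $\epsilon_k$. As $\epsilon_k\to0$, the difference $\mathcal F(t,z^*)-\dot\psi(t)d$ tends to zero in $L^1[k,k+1]$. So $\epsilon_k$ can be chosen such that

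$$\Big\|\int_t^{k+1}\mathcal F(t',z^*)\,dt'\Big\|\le\delta_{k+1}\qquad\text{for all }t\in[k,k+1].$$

By Gronwall's inequality in reverse time, $\|z(k+1)-z^*\|\le\delta_{k+1}$ implies

$$\|z(t)-z^*\|\le2e^\ell\delta_{k+1}=\delta_k\qquad\text{on }[k,k+1].$$

The solution with $z(N)=z^*$ therefore satisfies this bound for every $k<N$. Take a limit point of the initial values of these solutions as $N\to\infty$. The resulting solution satisfies $\|z(0)-z^*\|\le\delta$ and $z(t)\to z^*\neq0$. Choosing $A$ and $\delta$ small makes the initial error less than $\epsilon$. ∎

**Remark 1.** This failure is caused by the saturation. For the unmodified term $E=\Gamma_q[\hat v]$, one has $\|E-\Gamma_q[v]\|_q\le3\Lambda\|\zeta\|_q$ as long as $\zeta\in\mathcal B$. The proof of Lemma 1 then gives local exponential convergence, uniformly over admissible motions, with a gain of order $nV$ on planar arms. The motion in (d) uses unbounded torques, whereas in (b), (c) and (e) the arm is at rest.

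### E. A spatial arm

*Proof of (e).* Take a configuration in which $o_i=(i-1)e_1\in\mathbb R^3$. Give link $i$ unit mass, identity central inertia tensor, and centre of mass $o_{i+1}$. Properties P1 and P2 hold for any directions $a_k$ of the axes, which remain to be chosen.

Suppose that the joint velocities are $w$ and the joint accelerations are $\lambda_0w$. The angular velocities satisfy $\Omega_0=0$ and $\Omega_k-\Omega_{k-1}=w_ka_k$. The angular accelerations are

$$\Psi_j=\lambda_0\Omega_j+\sum_{l\le j}\Omega_{l-1}\times\Omega_l .$$

The centre of mass of link $i$ has acceleration $\sum_{j\le i}[\Psi_j\times e_1+\Omega_j\times(\Omega_j\times e_1)]$.

In this proof write $\Omega_j=(x_j,y_j,z_j)$, and let superscripts in parentheses denote components. By the Newton–Euler equations, the $k$-th entry of $\lambda_0Mw+C(q,w)w$ is $a_k\cdot N_k$, where

$$N_k=\sum_{i\ge k}\Psi_i+\sum_{j=1}^nW_{kj}\big(0,\ \Psi_j^{(2)}-x_jz_j,\ \Psi_j^{(3)}+x_jy_j\big), \tag{16}$$

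$$W_{kj}=\sum_{i=\max(j,k)}^n(i-k+1).$$

It suffices to find a nonzero sequence $\Omega_j$ with bounded increments such that $(\Omega_k-\Omega_{k-1})\cdot N_k=0$ for all $k$, with $\lambda_0$ of order $n^2$.

Let $\lambda_0=\varepsilon n^2$, where $0<\varepsilon\le1$ and $n\ge1/\varepsilon$, so that $\lambda_0\ge n$. The constants below do not depend on $\varepsilon$. Let $m=5\lfloor n/10\rfloor$. For $1\le j\le m$, let $x_j$ and $\chi_j$ repeat the blocks

$$x:\ (-1,1,1,-1,0),\qquad \chi:\ (1,-3,3,-1,0),$$

and let both vanish for all other $j$. Then $x_{j-1}\chi_j-\chi_{j-1}x_j$ repeats the block $(0,2,6,2,0)$ for $1\le j\le m$.

For $\delta\in[-n^{-2},n^{-2}]^m$, define

$$z_j=\sum_{l\le\min(j,m)}\delta_l,\qquad y_j=\chi_j+\frac1{\lambda_0}\Big[x_jz_j-\sum_{l\le j}(z_{l-1}x_l-x_{l-1}z_l)\Big].$$

Then $|z_j|\le\min(j,m)/n^2$ and $|y_j-\chi_j|\le2/n$. Also $\Omega_j=\Omega_m$ for $j>m$. Substitution gives

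$$\Psi^{(1)}_j=\lambda_0x_j+O(1),\qquad \Psi_j^{(2)}=\lambda_0\chi_j+x_jz_j,$$

$$\Psi^{(3)}_j=\lambda_0z_j+2\min(j,m)+O(1)\ge\min(j,m)-O(1).$$

As a function of $j$, $W_{kj}$ equals $W_{kk}$ for $j\le k$ and $W_{kk}-(j-k)(j-k+1)/2$ for $j\ge k$. Each block of $\chi$ annihilates quadratic polynomials. Hence only the block containing $k$ contributes to $\sum_jW_{kj}\chi_j$, and this sum is $O(1)$. The partial sums of $x$ and $\chi$ are also bounded. By (16),

$$|N_k^{(1)}|+|N_k^{(2)}|\lesssim\lambda_0 .$$

For $j,k\le m$ one has $W_{kj}\ge n^2/8$, and always $0\le W_{kj}\le n^2$. Hence, for $k\le m$,

$$N_k^{(3)}\ge\frac{n^2}8\sum_{j\le m}j-O(n^3)\gtrsim n^4 .$$

The continuous map $\delta\mapsto\delta'$ given by

$$\delta_k'=-\frac{(x_k-x_{k-1})N_k^{(1)}+(y_k-y_{k-1})N_k^{(2)}}{N_k^{(3)}},\qquad k\le m,$$

therefore satisfies $|\delta'_k|\lesssim\varepsilon n^{-2}$. For a small absolute constant $\varepsilon$ it maps the cube into itself, and so has a fixed point. There $(\Omega_k-\Omega_{k-1})\cdot N_k=0$ for all $k$.

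Set $w_k=\|\Omega_k-\Omega_{k-1}\|$, so that $w\ne0$ and $w_k\le7$. If $w_k\ne0$, let $a_k=(\Omega_k-\Omega_{k-1})/w_k$. Otherwise let $a_k$ be any unit vector normal to $N_k$. For the resulting arm, $\Gamma_q[w]+\lambda_0w=0$.

If $0<\lambda\le\lambda_0V/7$, then $y=(\lambda/\lambda_0)w$ lies in $\mathcal B$ and solves (4) for every extension. This proves (e) and completes the proof of Theorem 1. ∎

## III. COMPARISONS AND RELATIONS WITH EXISTING RESULTS

For $F=0$, the gain prescribed in [1] is $2\|S\|(\gamma+M_0B)$, where $B$ bounds the Jacobian of $v\mapsto C(q,v)v$ for all $q$ and $v\in\mathcal B$. The gain prescribed in [4, Eq. (11)] is at least $\max_qc_0(q)v_{\max}\|M^{-1}(q)\|$, where $\|C(q,v)\|\le c_0(q)\|v\|$ and $\|v\|\le v_{\max}$. It is observed in [4] that this condition is equivalent to that of [2].

Both $M_0B$ and the gain of [4] are at least

$$\|M^{-1}(q)\|\,\|C(q,v)v\|/\|v\|$$

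for every $q$ and every nonzero $v\in\mathcal B$. For a planar chain, take $v=V\mathbf 1$, with $\varphi_i=0$ for $i\le n/2$ and $\varphi_i=\pi/2$ otherwise. For $k>n/2$,

$$(C(q,v)v)_k=V^2\sum_{i\ge k}\sum_{j\le n/2}K_{ij}\,j^2. \tag{17}$$

This is of order $n^5V^2$ when $k\le3n/4$. Since $\|M^{-1}\|\ge1/M_{nn}\gtrsim1$, both prescriptions are at least of order $n^5V$. The projected observer needs a gain smaller by a factor of order at least $n^4$, and it converges globally. Its price is the evaluation of $\pi_q$, which is a strictly convex quadratic program with box constraints.

The results also apply to the reduced-order observer of [4] with constant gain $\lambda$, once its Coriolis term is replaced by an extension. For an arm, its error obeys

$$\dot\zeta=-\lambda\zeta-\big(E(q,v+\zeta)-\Gamma_q[v]\big).$$

The false equilibria are again given by (4), so (b), (c) and (e) hold for $\lambda$. Part (a) follows by using $\|\zeta\|_q^2$ or $\|\zeta\|^2$ in Lemma 1. The lower bounds do not cover full matrix gains, or dynamic gains such as those of [5].

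Several tools used above are known. Confining an estimate to a convex set in a way compatible with a Lyapunov metric appears in [7] and [8]. The kinetic energy of the error is the usual Lyapunov function in [2]–[4]. The poor conditioning of $M$ for long chains is documented in [9]. The contraction in Lemma 3 is Doeblin's, the doubling argument in (c) goes back to Hyers [10], and the reverse-time construction in (d) follows the idea of the infinite-time relaxation theorem [11].

The contribution of this paper is the set of lower bounds (b)–(e), with the estimates of Lemma 2 that match them. No earlier lower bounds on the growth of this gain with the number of joints appear to be available.

## IV. EXPLICIT GAINS FOR THE PENDUBOT AND FOR A TEN-LINK CHAIN

The constants in Theorem 1 have not been optimized, but condition (5) is explicit and holds for every $n$.

The Pendubot of [1] has $K_{11}=0.0308$, $K_{22}=0.0106$, $K_{12}=0.0095$ and $V=10$. Put $\kappa=K_{12}/\sqrt{K_{11}K_{22}}$, and use the coordinates $\sqrt{K_{ii}}\,\varphi_i$. The least eigenvalue of the inertia matrix is then $1-\kappa|\cos q_2|$. By (9), the Coriolis matrix has norm at most $2V\kappa|\sin q_2|$. Hence

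$$\Lambda\le\max_{q_2}\frac{2V\kappa|\sin q_2|}{1-\kappa|\cos q_2|}=\frac{2V\kappa}{\sqrt{1-\kappa^2}}<12.4 .$$

For $\alpha=\beta=1$, $\|S\|<1.81$. The projected observer therefore has rate $\gamma=1.27$ with $\theta=140$, whereas [1] uses $\theta=200$ for that rate.

Consider next a planar chain with $n=10$, $l_i=m_i=\tau_i=1$, and unit central moments of inertia. Here $\sum_k\|X_k\|^2\le\|w\|_q^2$, so (8) gives $\Lambda\le2nV$. The term $3\Lambda$ in (5) is thus at most $60V$.

By (17), the last five entries of $C(q,v)v$ are $55V^2(15,10,6,3,1)$. Euler's identity gives $B\ge2\|C(q,v)v\|/\|v\|>669V$. In the straight configuration, $w=(0,\dots,0,1,-2,1)$ has $\|w\|_q^2=3$ and $\|w\|^2=6$, so $M_0\ge2$. The corresponding term $M_0B$ in the gain of [1] therefore exceeds $1300V$.

## V. CONCLUSIONS

For frictionless, fully actuated revolute arms with many comparable links, the worst-case scalar gain needed by the saturated Luenberger-style observer has been shown to be of order $n^3V$. No continuous, configuration-independent limiter of bounded range does better. Projection in the kinetic energy norm needs order $nV$ for planar arms and $n^2V$ for spatial arms, and no extension of the Coriolis term improves these worst-case orders.

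The results concern convergence with exact measurements. The effect of measurement noise, and the savings that full matrix gains might allow, remain to be studied.
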